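# A SHORT CONVERGENCE PROOF FOR A MODIFIED INEXACT NEWTON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the semi-local convergence theorem of Huang and Abduwali for their modified inexact Newton method. The hypotheses are theirs: a Lipschitz continuous Jacobian, a uniform bound on its inverse at the predictor points, a smallness condition on the initial residual and the forcing terms, and an explicit ball contained in the domain. The proof shows that the distance from the initial guess plus a fixed multiple of the residual norm never increases. It needs no auxiliary lemma, and it works under a weaker smallness condition. The affine invariant theorem and the criterion for quadratic convergence are also recovered under their original hypotheses.

*AMS Mathematics Subject Classification:* 65H10, 49M15.

*Key words and phrases:* Modified inexact Newton method, Semi-local convergence, Invariant set, Affine invariance.

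## 1. Introduction

Let $F:D\subset R^n\to R^n$ be Fréchet differentiable. We are concerned with the nonlinear system

$$F(x)=0. \tag{1.1}$$

Newton's method for (1.1) solves one linear system exactly at each step. Dembo, Eisenstat and Steihaug [4] allowed an error in this solve. Their inexact Newton method accepts any $x_{k+1}=x_k+s_k$ for which

$$\|F'(x_k)s_k+F(x_k)\|\le\eta_k\|F(x_k)\|, \tag{1.2}$$

where $\eta_k\in[0,1)$ is called the forcing term.

A semi-local theorem derives both the existence of a solution and the convergence of the iterates from conditions near the initial guess. For inexact Newton methods, such theorems were obtained by Bai and Tong [2], Guo [8], Argyros [1], and Ferreira and Svaiter [7], among others.

Huang and Abduwali [9] proposed evaluating the Jacobian in (1.2) at a predictor point $\hat x_k$, computed from the preceding Jacobian. Their main result is the semi-local theorem [9, Theorem 3.3], and we know of no proof of it other than theirs. That proof splits each step at $\hat x_k$, estimates two Taylor remainders, and establishes geometric decay of the residuals by induction. A second stage bounds the steps, verifies the Cauchy criterion and locates the iterates. The Taylor estimates require the iterates and predictors to lie in the domain already, so a complete version of that argument must also carry their location through the induction.

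Here we replace both stages by the propagation of one inequality,

$$\|x_k-x_0\|+c\|F(x_k)\|\le c\eta,$$

where $\eta$ bounds $\|F(x_0)\|$ and $c$ is an explicit constant. This inequality supplies the residual bound needed for the next step, and it places the next predictor and the next iterate in the domain before they are used. The step is not split, so one integral takes the place of the two remainders. Convergence then follows from a telescoping sum.

The ingredients have a history. Bounding a step by the decrease of a nonnegative function is the device of Caristi [3], and Downing and Kirk [5] applied it to the solvability of nonlinear equations. Ferreira and Svaiter [6] simplified the proof of Kantorovich's theorem by means of an invariant set defined through the distance from $x_0$ and the residual. Their set comes from a quadratic majorant, whereas a linear constraint suffices here. Estimating the new residual by an integral along the step is standard (see [10, 11]). Our contribution is the resulting proof for the method of [9], together with the improved constant. No theorem from these works is used.

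Section 2 recalls the algorithm. Section 3 proves the main theorem, its affine invariant version and the criterion for quadratic convergence. Two examples are worked out in Section 4, and Section 5 concludes the paper.

## 2. The modified inexact Newton method

Throughout, $R^n$ carries an arbitrary norm and matrices carry the induced norm. The method of [9] is the following.

**Algorithm 2.1 : Modified inexact Newton method**

1. Take $x_0\in D$ and put $\hat x_0=x_0$.
2. For $k=0,1,\dots$ perform these steps.

   2.1. If $k\ge1$, form the predictor
   $$\hat x_k=x_k-F'(\hat x_{k-1})^{-1}F(x_k). \tag{2.1}$$

   2.2. Select $\eta_k\in[0,1)$ and any $s_k$, $r_k$ with
   $$F'(\hat x_k)s_k=-F(x_k)+r_k,\qquad \|r_k\|\le\eta_k\|F(x_k)\|. \tag{2.2}$$

   2.3. Put $x_{k+1}=x_k+s_k$.

**Remark 2.1.** Suppose that $F'$ is continuous, and that $D$ contains $\hat x_k$ and the segment $[x_k,x_{k+1}]$. The fundamental theorem of calculus gives $F(x_{k+1})=F(x_k)+\int_0^1F'(x_k+ts_k)s_k\,dt$. Substituting $F(x_k)=r_k-F'(\hat x_k)s_k$, we obtain

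$$F(x_{k+1})=r_k+\int_0^1\big[F'(x_k+ts_k)-F'(\hat x_k)\big]s_k\,dt. \tag{2.3}$$

## 3. Semi-local convergence analysis

We write $\overline{S(x,\rho)}$ for the closed ball with centre $x$ and radius $\rho$. The first theorem is [9, Theorem 3.3], with well-definedness and an error bound added to the conclusion.

**Theorem 3.1.** *Let $F:D\subset R^n\to R^n$ be Fréchet differentiable, with*

$$\|F'(x)-F'(y)\|\le L\|x-y\|,\qquad x,y\in D. \tag{3.1}$$

*Let $x_0\in D$, $\|F(x_0)\|\le\eta$ and $\eta_{max}=\sup_k\eta_k<1$. Suppose that $F'(\hat x_k)$ is invertible and $\|F'(\hat x_k)^{-1}\|\le\gamma$ whenever $\hat x_k\in D$. Put $\delta=\gamma(1+\eta_{max})\eta$, and assume that*

$$\sigma=\frac{L\eta}{2}\left[(2\gamma+\gamma\eta_{max})^2+\gamma^2\right]+\eta_{max}<1,\qquad S=\overline{S\Big(x_0,\frac{\delta}{1-\sigma}\Big)}\subset D. \tag{3.2}$$

*Then Algorithm 2.1 is well defined, all $x_k$ and $\hat x_k$ lie in $S$, and $\{x_k\}$ converges to a zero $x^*\in S$ of $F$. Moreover,*

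$$\|x_k-x^*\|\le\frac{\gamma(1+\eta_{max})}{1-\sigma}\,\|F(x_k)\|.$$

*Proof.* Put $f_k=\|F(x_k)\|$, $a=\gamma(1+\eta_{max})$ and $c=a/(1-\sigma)$. Then $\gamma\le a\le c$, and $S$ has radius $c\eta$. We show by induction that

$$\|x_k-x_0\|+cf_k\le c\eta, \tag{3.3}$$

and that the predictors preceding $\hat x_k$ lie in $S$. This is clear for $k=0$.

Assume it for $k$. By (3.3), $f_k\le\eta$ and $S$ contains every point within distance $cf_k$ of $x_k$. Since $\|\hat x_k-x_k\|\le\gamma f_k$, we have $\hat x_k\in S$. Hence (2.2) is solvable and gives $\|s_k\|\le af_k$, so $[x_k,x_{k+1}]\subset S$. Now (2.3) and (3.1) yield

$$f_{k+1}\le\eta_{max}f_k+Lf_k^2\int_0^1(\gamma+ta)\,a\,dt\le\Big\{\eta_{max}+\frac{L\eta}{2}\big[(\gamma+a)^2-\gamma^2\big]\Big\}f_k\le\sigma f_k. \tag{3.4}$$

Because $a+c\sigma=c$, it follows that

$$\|s_k\|+cf_{k+1}\le cf_k. \tag{3.5}$$

Thus the left side of (3.3) does not increase from $k$ to $k+1$, which completes the induction.

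Summing (3.5) gives $\sum_{j\ge k}\|s_j\|\le cf_k$. So $\{x_k\}$ converges to some $x^*\in S$, and $\|x_k-x^*\|\le cf_k$. By (3.4), $f_k\to0$, and therefore $F(x^*)=0$. □

**Remark 3.1.** The proof uses $\sigma$ only as a number below $1$ that bounds the braces in (3.4). Theorem 3.1 therefore remains true when $\sigma$ is replaced throughout by

$$\sigma_-=\frac{L\eta}{2}\left[(2\gamma+\gamma\eta_{max})^2-\gamma^2\right]+\eta_{max}=\sigma-L\gamma^2\eta.$$

For exact linear solves, this relaxes $L\gamma^2\eta<2/5$ to $L\gamma^2\eta<2/3$. Also, (2.1) enters only through the bound $\|\hat x_k-x_k\|\le\gamma\|F(x_k)\|$, so any predictor obeying this bound may be used.

We turn to the affine invariant version. Write $T(x)=\|F'(x)^{-1}F(x)\|$. Following Bai and Tong [2], the authors of [9] replace (2.2) by

$$F'(\hat x_k)s_k=-F(x_k)+F'(x_k)r_k,\qquad\|r_k\|\le\nu_kT(x_k). \tag{3.6}$$

The next theorem is [9, Theorem 3.4]. The bounds (3.8) are written there without indices, and we assume them only at the pairs of points where the proof in [9] uses them.

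**Theorem 3.2.** *Let $F:D\subset R^n\to R^n$ be Fréchet differentiable, with $F'$ invertible on $D$ and*

$$\|F'(z)^{-1}[F'(x)-F'(y)]\|\le L\|x-y\|,\qquad x,y,z\in D. \tag{3.7}$$

*Consider Algorithm 2.1 with (3.6) in place of (2.2). Let $x_0\in D$, $T(x_0)\le\eta$, $\nu=\sup_k\nu_k<1$ and $\mu\ge0$. Suppose that, whenever the points concerned are defined and lie in $D$,*

$$\|F'(\hat x_j)^{-1}F(x_k)\|\le\mu T(x_k)\quad(j=k-1,k),\qquad\|F'(\hat x_k)^{-1}F'(x_k)\|\le\gamma. \tag{3.8}$$

*Put $\delta=\gamma(1+\nu)\eta$, and assume that*

$$\sigma=\frac{L\eta}{2}\left[(2\mu+\gamma\nu)^2+\mu^2\right]+L\eta(\mu+\gamma\nu)+\nu<1,\qquad S=\overline{S\Big(x_0,\frac{\delta}{1-\sigma}\Big)}\subset D.$$

*Then the method is well defined, all $x_k$ and $\hat x_k$ lie in $S$, and $\{x_k\}$ converges to a zero $x^*\in S$ of $F$.*

*Proof.* By (3.7) with $z=x_0$, $F'$ is Lipschitz continuous. By (3.8) with $k=0$, we have $\gamma\ge1$. Put $f_k=T(x_k)$, $a=\gamma(1+\nu)$, $b=\mu+\gamma\nu$ and $c=a/(1-\sigma)$. Whenever $x_k,\hat x_k\in D$, (3.6) gives

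$$s_k=F'(\hat x_k)^{-1}F'(x_k)\big[r_k-F'(x_k)^{-1}F(x_k)\big].$$

Estimating this product as a whole, and then term by term, we get from (3.8)

$$\|s_k\|\le af_k,\qquad\|s_k\|\le bf_k. \tag{3.9}$$

We again prove (3.3), which holds for $k=0$. Assume it for all indices up to $k$, with the predictors preceding $\hat x_k$ in $S$. If $k\ge1$, then (3.7)–(3.9) give

$$\|F'(\hat x_{k-1})^{-1}F'(x_k)\|\le\gamma+L\|s_{k-1}\|\le\gamma+L\eta b\le\gamma(1+\sigma)\le c,$$

so $\|\hat x_k-x_k\|\le cf_k$. The last bound is trivial for $k=0$. Hence $\hat x_k\in S$, and then $[x_k,x_{k+1}]\subset S$ by (3.9).

Identity (2.3) now holds with $F'(x_k)r_k$ in place of $r_k$. Multiply it by $F'(x_{k+1})^{-1}$. We have $\|\hat x_k-x_k\|\le\mu f_k$ by (3.8), and $\|F'(x_{k+1})^{-1}F'(x_k)\|\le1+Lbf_k$ by (3.7) and (3.9). Therefore

$$
\begin{aligned}
f_{k+1}&\le(1+Lbf_k)\,\nu f_k+Lf_k^2\int_0^1(\mu+tb)\,b\,dt\\
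&\le\Big\{\nu+L\eta b\nu+\frac{L\eta}{2}\big[(\mu+b)^2-\mu^2\big]\Big\}f_k\le\sigma f_k.
\end{aligned}
$$

Together with $\|s_k\|\le af_k$, this gives (3.5) and completes the induction.

Summing (3.5) shows that $x_k\to x^*\in S$. Since $F'$ is bounded on $S$, we have $\|F(x_k)\|\le\|F'(x_k)\|f_k\to0$. Hence $F(x^*)=0$. □

Finally, the same kind of integral gives the rate criterion [9, Theorem 3.5].

**Theorem 3.3.** *Under the hypotheses of Theorem 3.1, put $e_k=x_k-x^*$. Then $\|e_{k+1}\|=O(\|e_k\|^2)$ if and only if $\|r_k\|=O(\|e_k\|^2)$.*

*Proof.* Let $M=\max_{x\in S}\|F'(x)\|$. Then $\|\hat x_k-x_k\|\le\gamma\|F(x_k)\|\le\gamma M\|e_k\|$. From (2.2) and $F(x^*)=0$,

$$r_k-F'(\hat x_k)e_{k+1}=F(x_k)-F'(\hat x_k)e_k=\int_0^1\big[F'(x_k-te_k)-F'(\hat x_k)\big]e_k\,dt.$$

The right side has norm at most $L(\gamma M+\frac12)\|e_k\|^2$. Both implications follow, because $\|F'(\hat x_k)\|\le M$ and $\|F'(\hat x_k)^{-1}\|\le\gamma$. □

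## 4. Examples

The first example shows that (3.5) can be an equality at every step. The second illustrates Remark 3.1.

**Example 1.** Take $F(x)=x$ on $D=R$, with $x_0=\eta>0$, $\eta_k\equiv\theta\in[0,1)$ and $r_k=-\theta F(x_k)$. Here $L=0$, $\gamma=1$, $\sigma=\theta$ and $c=(1+\theta)/(1-\theta)$. The iterates are $x_k=(-\theta)^k\eta$, and

$$|s_k|+c|x_{k+1}|=(1+\theta+c\theta)|x_k|=c|x_k|.$$

The total length of the steps is exactly the radius $c\eta$ of $S$.

**Example 2.** Take $F(x)=2x+\sin x-\frac12$ on $D=R$, with $x_0=0$ and $\eta_k\equiv0.1$. We may use $L=1$, $\gamma=1$ and $\eta=\frac12$. With these constants $\sigma=1.4525$, so (3.2) fails. However, $\sigma_-=0.9525$, and Remark 3.1 guarantees convergence for every choice of residuals permitted by (2.2).

## 5. Concluding remarks

The semi-local theorem of [9] has been proved under its original hypotheses from one integral identity and one invariant inequality. The argument also shows that the predictors remain in the ball, bounds the error by the current residual, and allows $\sigma$ to be lowered by $L\gamma^2\eta$. The same inequality, with the residual measured by $\|F'(x)^{-1}F(x)\|$, proves the affine invariant theorem.
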